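# A Threshold Theory for Federated Average: The Exact Limits of Semi-Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Losses of ReLU networks are not smooth, and their analysis often uses two substitutes. Semi-smoothness adds a first-order error with coefficient $a$ to the descent lemma. The no-critical-point property states that $\|\nabla L\|\ge\tau_1\sqrt L$. Existing analyses of Federated Average (`FedAvg`) in this setting require $a$ to be small and also impose a Lipschitz-type condition on the gradient. We remove the extra condition and find the exact thresholds for $a$. If $a<\tau_1$, `FedAvg` converges linearly, up to a controllable noise term, for any number of local steps. If $a>\tau_1$, it can stall with two or more local steps, whichever constant step sizes are chosen. With one local step it converges in the larger range $a<\sqrt2\,\tau_1$. This range is optimal among all algorithms with local oracle access: if $a>\sqrt2\,\tau_1$, every randomized algorithm needs $e^{\Omega(d)}$ queries to halve the loss in dimension $d$.

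## 1 Introduction

In federated learning (FL), clients train a common model while their data stay local. The standard algorithm is `FedAvg` [MMR+17]. Each client takes $K$ stochastic gradient steps, and a server averages the updates. The gradients are therefore computed away from the server's model. Most analyses control this *local drift* by assuming that nearby points have nearby gradients.

That assumption fails at the kinks of a ReLU network. For centralized training, Allen-Zhu, Li and Song [AZLS19] replaced it by two properties that wide networks have near initialization:
$$
L(V)\le L(U)+\langle\nabla L(U),V-U\rangle+a\|V-U\|\sqrt{L(U)}+b\|V-U\|^2,
$$
$$
\tau_1^2L(U)\le\|\nabla L(U)\|^2\le\tau_2^2L(U).
$$
Li, Song, Tao and Zhang [LSTZ22] proposed these properties as a basis for a theory of `FedAvg` beyond smoothness.

Their analysis has two restrictions. First, it handles drift through a third assumption, the semi-Lipschitz property. This property makes the gradient continuous, so it excludes kinks again. Second, the proof takes $a\le\tau_1^2/10$, and even the centralized result requires $a\le\tau_1^2/(2\tau_2)$. It was left open how far the assumptions can be relaxed. We ask:

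> *Exactly how much non-smoothness can `FedAvg` tolerate, and can any algorithm tolerate more?*

**Our Contributions.** The answer is given by two critical values of $a/\tau_1$.

- **Convergence without gradient continuity.** For $a<\tau_1$, the two properties above suffice for `FedAvg` with heterogeneous clients, stochastic gradients and any $K$ (Theorem 4.3).
- **The threshold for local steps is $1$.** For every $K\ge2$ and $a>\tau_1$, `FedAvg` can have a fixed point with positive loss (Theorem 4.5).
- **The threshold for tractability is $\sqrt2$.** With $K=1$, the convergence rate is linear and dimension-free for all $a<\sqrt2\,\tau_1$ (Theorem 4.6). For every $a>\sqrt2\,\tau_1$, all randomized algorithms need exponentially many queries, even with derivatives of every order (Theorem 4.7).

Thus, for $\tau_1<a<\sqrt2\,\tau_1$, the problem is tractable, but a second local step destroys the convergence guarantee.

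**Organization.** Section 2 reviews related work and Section 3 fixes the setting. Section 4 states the assumptions and results. Section 5 explains the ideas. Sections 6 and 7 prove the upper and lower bounds, and Section 8 concludes.

## 2 Related Work

**Convergence of `FedAvg`.** Smooth losses are treated in [Sti19, KKM+20, KLB+20], and smooth losses with the Polyak–Łojasiewicz (PL) inequality in [HM19]. For wide ReLU networks, convergence is proved in [HLSY21, DKM22]. Deng, Kamani and Mahdavi [DKM22] show that the gradient of such a network is Lipschitz up to a small additive offset, and use this together with semi-smoothness. The closest work is [LSTZ22], whose additional assumption has the form
$$
\|\nabla L(V)-\nabla L(U)\|^2\le\beta^2\|V-U\|^2+\alpha^2\|V-U\|\sqrt{L(U)}.
$$
Our upper bounds never compare gradients at two different points.

**PL functions and envelopes.** The lower gradient bound is a PL inequality with optimal value zero. The oracle complexity of smooth PL functions is studied in [YFL23]. Cortild and Ketels [CK26] obtain exact rates for gradient descent on smooth PL functions by combining the descent lemma with an *ascent* path. Lemma 6.1 and Proposition 5.1 use the same mechanism, and the smooth case of Proposition 5.1 is their one-step inequality. Davis and Drusvyatskiy [DD19] use the Moreau envelope as a potential for weakly convex losses; see [YL22] for FL. Our potential is the upper envelope, which appears in Lasry–Lions regularization [LL86].

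**Hardness of non-smooth optimization.** Kornowski and Shamir [KS22] prove that approaching a near-stationary point of a Lipschitz function takes exponentially many queries. Their function has large subgradients outside a hidden flat region, which makes it the closest predecessor of Theorem 4.7. It does not locate a threshold in $a$. Reaching $\sqrt2$ requires a different construction. We borrow the hiding of a direction by concentration from [KS22], the chain argument and radial truncation from [CDHS20], and the idea of oscillations at separated scales from Nash [Nas54].

## 3 Preliminary

**Notations.** All norms are Euclidean or operator norms. We write $u_+=\max\{u,0\}$ and $[N]=\{1,\dots,N\}$. The Clarke subdifferential [Cla90] is denoted by $\partial$.

**Problem formulation.** Client $c\in[N]$ holds a locally Lipschitz loss $L_c:\mathbb R^d\to[0,\infty)$. The goal is to minimize $L=\frac1N\sum_cL_c$. Each client has a Borel vector field $\nabla L_c$, which is the usual gradient when $L_c$ is $C^1$. Put $\nabla L=\frac1N\sum_c\nabla L_c$.

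A stochastic gradient at $W$ is $\nabla L_c(W)+e$. Conditionally on all earlier samples, $\mathbb Ee=0$ and $\mathbb E\|e\|^2\le\sigma^2$. Clients sample independently.

**Algorithm.** Round $r$ of `FedAvg` is
$$
W^r_{c,0}=U^r,\qquad W^r_{c,k+1}=W^r_{c,k}-\eta_l\big(\nabla L_c(W^r_{c,k})+e^r_{c,k}\big)\quad(0\le k<K),
$$
$$
U^{r+1}=U^r+\frac{\eta_g}{N}\sum_c\big(W^r_{c,K}-U^r\big).
$$
Plain model averaging has $\eta_g=1$. The effective step size is $\tilde\eta=K\eta_l\eta_g$.

**Assumption 3.1.** Every $L_c$ is $(a,b)$-semi-smooth (Definition 4.1), and the losses have the $(\tau_1,\tau_2)$-no-critical-point property (Definition 4.2), with $\tau_1>0$.

## 4 Framework Without Gradient Continuity

### 4.1 Semi-smoothness

**Definition 4.1.** The loss $L_c$ is *$(a,b)$-semi-smooth* if, for all $U,V$,
$$
L_c(V)\le L_c(U)+\langle\nabla L_c(U),V-U\rangle+a\|V-U\|\sqrt{L_c(U)}+b\|V-U\|^2 .
$$

By Jensen's inequality, $L$ inherits this property from the clients.

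### 4.2 No critical point

**Definition 4.2.** The losses have the *$(\tau_1,\tau_2)$-no-critical-point property* if, for all $U$ and $c$,

- $\|v\|^2\le\tau_2^2L_c(U)$ for every $v\in\partial L_c(U)\cup\{\nabla L_c(U)\}$;
- $\|v\|^2\ge\tau_1^2L(U)$ for every $v\in\partial L(U)\cup\{\nabla L(U)\}$.

For $C^1$ losses these are the gradient bounds used in the main proof of [LSTZ22]. The lower bound must concern the global loss, as the clients $(U-1)^2$ and $(U+1)^2$ show.

The assumptions permit arbitrarily large jumps of the gradient. For example, $\frac14(1+x-H|y|)_+^2$ has $a=0$ and $\tau_1=1$ for every $H\ge0$.

Unless $L\equiv0$, Lemma 6.1 forces $\tau_1\le\tau_2$ and $\tau_1^2\le4b$. We assume both throughout. We also use the following scaling rule. Multiplying all losses by $\kappa^2$ multiplies $a,\tau_1,\tau_2$ by $\kappa$ and $b$ by $\kappa^2$. In particular, $a/\tau_1$ is invariant.

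### 4.3 Our results

**Theorem 4.3 (Any number of local steps).** Let Assumption 3.1 hold with $a<\tau_1$. Set
$$
\theta=1-\frac{a^2}{\tau_1^2},\qquad h=\frac{\theta}{24(b+\tau_2^2)},\qquad s_0=\frac{\theta h\tau_1^2}{120\,\tau_2^2}.
$$
Suppose $K\eta_l\le s_0$ and $\tilde\eta\le h$, and let $m=\max\{1,\lfloor s_0/\tilde\eta\rfloor\}$. For every multiple $R$ of $m$,
$$
\mathbb E L(U^R)\le 2e^{-\theta\tau_1^2\tilde\eta R/9}L(U^0)+\frac{73\,\sigma^2}{\theta^2\tau_1^2K}\left(\frac{\tilde\eta}{Ns_0}+\Big(\frac{K\eta_l}{s_0}\Big)^2\right).
$$

For fixed $\eta_g$, the noise term tends to zero with $\eta_l$. Substituting $K\eta_l=s_0$ and $\tilde\eta\in\{s_0,h\}$ gives the following.

**Corollary 4.4.** If $a<\tau_1$ and $\sigma=0$, then for any $K$, `FedAvg` reaches $L(U^R)\le\epsilon L(U^0)$ in
$$
O\Big(\frac{\tau_2^2(b+\tau_2^2)}{\theta^3\tau_1^4}\log\frac2\epsilon\Big)
$$
rounds with $\eta_g=1$. With $\eta_g=h/s_0$, it needs $O\big(\frac{b+\tau_2^2}{\theta^2\tau_1^2}\log\frac2\epsilon\big)$ rounds.

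**Theorem 4.5 (Local steps fail above $\tau_1$).** For every $K\ge2$ and $a>\tau_1>0$, there are $b$ and $\tau_2$ with the following property. For all $\eta_l,\eta_g>0$, there are two $C^1$ client losses satisfying Assumption 3.1 and a point $U^0$ with $L(U^0)>0$ such that noiseless `FedAvg` has $U^r=U^0$ for all $r$.

**Theorem 4.6 (One local step).** Let Assumption 3.1 hold with $a<\sqrt2\,\tau_1$, and set $\theta_1=1-a^2/(2\tau_1^2)$. If $K=1$ and $\tilde\eta\le\theta_1/(4b)$, then
$$
\mathbb EL(U^R)\le\Big(1-\frac{\theta_1\tau_1^2\tilde\eta}{8}\Big)^RL(U^0)+\frac{40\,\sigma^2}{\theta_1^2\tau_1^2N}.
$$

Minibatching makes the last term as small as desired.

For the final result, a *local oracle* answers a query $U$ with any information that is the same for all functions agreeing on a neighborhood of $U$. This includes the value and all derivatives. An algorithm may query adaptively, anywhere in $\mathbb R^d$, and may output any point.

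**Theorem 4.7 (Every algorithm fails above $\sqrt2\,\tau_1$).** Let $a>\sqrt2\,\tau_1$, $b>\tau_1^2/4$ and $\tau_2>\tau_1>0$. There is $c_*>0$ such that the following holds for all large $d$. For every randomized algorithm making at most $e^{c_*d}$ local queries, there is a $C^\infty$ loss $L$ on $\mathbb R^d$ such that

1. $L$ satisfies Assumption 3.1, with every client holding $L$;
2. $L(0)>0$, and $L$ vanishes at a point of norm $1$;
3. with probability at least $1-e^{-c_*d}$, the output $\widehat U$ has $L(\widehat U)>L(0)/2$.

The bound applies to the total number of oracle calls of any federated method, whatever its number of clients and its communication pattern.

## 5 Proof Sketch

This section is only a guide. The complete proofs follow in Sections 6 and 7.

### 5.1 Non-federated case

Substituting a gradient step into Definition 4.1 gives descent only for $a<\tau_1$. To go further, we use the fact that a loss without critical points can be *increased* at a definite speed wherever it is positive. This is measured by the upper envelope
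$$
\Phi_h(U)=\sup_V\Big\{L(V)-\frac{\|V-U\|^2}{2h}\Big\}.
$$
Ascent bounds $\Phi_h$ from below, and semi-smoothness bounds it from above.

**Proposition 5.1.** Let Assumption 3.1 hold, let $0<h<1/(2b)$, and let $g=\nabla L(U)+e$ for any vector $e$. Then
$$
\frac{L(U-hg)}{1-h\tau_1^2/2}\le L(U)-\frac h2\|g\|^2+\frac{h\big(a\sqrt{L(U)}+\|e\|\big)^2}{2(1-2bh)}.
$$

The proof is in Section 6.5. For $e=0$ and small $h$, the relative decrease is about $h(2\tau_1^2-a^2)/2$. One $\tau_1^2$ comes from the gradient at the old point, and the other from ascent at the new point.

### 5.2 Federated case

**Bounding the drift.** The upper gradient bound alone keeps the local models near $U$ during a short window of rounds.

**Averaging upper bounds.** A local gradient may be far from $\nabla L_c(U)$. It still gives an upper bound on $L_c$ that is almost centered at $U$. Hence the average $\bar g$ of all gradients in the window gives an upper bound on $L$.

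**One window progress.** We insert this bound into $\Phi_h$ at the new point. The linear terms in $\bar g$ cancel, so we need no information about its direction. Only the ascent contribution $\tau_1^2$ remains to offset $a^2$. This gives the threshold $1$.

### 5.3 The hard instance

Two orthogonal unit vectors are at distance $\sqrt2$. Thus $a>\sqrt2\,\tau_1$ allows the gradient at a point to be orthogonal to the slope of the function at larger scales.

We take exponentially many random oscillations with decreasing wavelengths and rotate slowly from each one to the next. Their gradients are almost orthonormal wherever they are used. An algorithm first sees only the finest oscillation, and each query uncovers at most one more. The direction of the minimizer appears only at the coarsest level.

## 6 Proof of the Upper Bounds

### 6.1 Ascent and the upper envelope

**Lemma 6.1.** Under Definition 4.2, the following hold.

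1. The functions $\sqrt{L_c}$ and $\sqrt L$ are $\tau_2/2$-Lipschitz.
2. If $L(U)>0$ and $\rho>0$, some $V$ with $\|V-U\|\le\rho$ has $\sqrt{L(V)}\ge\sqrt{L(U)}+\tau_1\rho/2$.
3. If $h\tau_1^2<2$, then $L\le(1-h\tau_1^2/2)\Phi_h$. If $h\tau_2^2<2$, then $(1-h\tau_2^2/2)\Phi_h\le L$.

*Proof.* (1) For $\delta>0$, the Clarke subgradients of $\sqrt{L_c+\delta}$ have norm at most $\tau_2/2$. Apply the mean value theorem and let $\delta\to0$. The claim for $\sqrt L$ follows from the triangle inequality in $\mathbb R^N$.

(2) Fix $0<\lambda<\tau_1/2$. Let $V$ maximize $\sqrt{L(V)}-\lambda\|V-U\|$ on the closed ball of radius $\rho$ around $U$. Then $L(V)\ge L(U)>0$. If $V$ were interior, Fermat's rule and the sum rule would give $v\in\partial L(V)$ with $\|v\|\le2\lambda\sqrt{L(V)}$. This contradicts Definition 4.2. So $\|V-U\|=\rho$ and $\sqrt{L(V)}\ge\sqrt{L(U)}+\lambda\rho$. Let $\lambda\uparrow\tau_1/2$ and use compactness.

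(3) Combine (1) and (2) with the identity
$$
\sup_{\rho\ge0}\Big\{\Big(p+\frac{\tau\rho}2\Big)^2-\frac{\rho^2}{2h}\Big\}=\frac{p^2}{1-h\tau^2/2},
$$
valid for $p\ge0$ and $h\tau^2<2$. The first inequality is trivial where $L=0$. ∎

### 6.2 Bounded drift

In Sections 6.2–6.4 we use the parameters of Theorem 4.3. Put
$$
\omega=\theta h\tau_1^2=120\,s_0\tau_2^2,\qquad \lambda=m\tilde\eta/h .
$$
The definitions give
$$
\omega\le\tfrac1{24},\qquad\lambda\le1,\qquad m(m-1)\tilde\eta^2\le s_0^2,\qquad(m-1)\tilde\eta\le s_0,\qquad \frac1m\le\frac{2\tilde\eta}{s_0}.\tag{1}
$$

Consider a window of $m$ rounds, numbered $0,\dots,m-1$, that leads from $U$ to $U'$. Expectations are conditional on the start of the window. Let $p=\sqrt{L(U)}$, and let $\operatorname{avg}$ denote the average over the $mNK$ triples $(r,c,k)$ with $0\le k<K$. Define
$$
\xi=\operatorname{avg}\|W^r_{c,k}-U\|^2,\qquad \bar g=\operatorname{avg}\nabla L_c(W^r_{c,k}),\qquad\bar e=\operatorname{avg}e^r_{c,k}.
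$$
Then $U'=U-\lambda h(\bar g+\bar e)$. Ordered by round, step and client, the noise vectors are martingale differences. Hence $\mathbb E\|\bar e\|^2\le\sigma^2/(mKN)$.

**Lemma 6.2 (Bounded drift).** With $\nu=\sigma^2\big(\frac{s_0\tilde\eta}{KN}+K\eta_l^2\big)$,
$$
\mathbb E\xi\le20s_0^2\tau_2^2p^2+5\nu.
$$

*Proof.* Gradients grow at most linearly, so $\mathbb E\xi<\infty$. Let $\Gamma=\operatorname{avg}\|\nabla L_c(W^r_{c,k})\|^2$. Lemma 6.1(1) and the upper gradient bound give $\Gamma\le2\tau_2^2p^2+\tau_2^4\xi/2$.

Write $W^r_{c,k}-U=(U^r-U)+(W^r_{c,k}-U^r)$, and split each summand into a gradient part and a noise part. By Cauchy–Schwarz, the two gradient parts have average squared norm at most $m(m-1)\tilde\eta^2\Gamma$ and $K^2\eta_l^2\Gamma$. The two noise parts have expected squared norm at most $(m-1)\tilde\eta^2\sigma^2/(KN)$ and $K\eta_l^2\sigma^2$. By (1),
$$
\mathbb E\xi\le8s_0^2\,\mathbb E\Gamma+4\nu\le16s_0^2\tau_2^2p^2+4s_0^2\tau_2^4\,\mathbb E\xi+4\nu.
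$$
Since $4s_0^2\tau_2^4\le1/5$, rearranging proves the claim. ∎

### 6.3 One window progress

**Lemma 6.3 (Averaged upper bound).** Let $D=3\tau_2p\sqrt\xi+2(b+\tau_2^2)\xi$. For every $V$, with $\rho=\|V-U\|$,
$$
L(V)\le p^2+\langle\bar g,V-U\rangle+ap\rho+3b\rho^2+D .
$$

*Proof.* Fix a local iterate $W$ of client $c$. Put $\delta=\|W-U\|$, $p_c=\sqrt{L_c(U)}$ and $q=\sqrt{L_c(W)}$. Semi-smoothness at $W$ and $\|\nabla L_c(W)\|\le\tau_2q$ give
$$
L_c(V)\le q^2+\langle\nabla L_c(W),V-U\rangle+(\tau_2+a)q\delta+aq\rho+2b\rho^2+2b\delta^2 .
$$
We have $q\le p_c+\tau_2\delta/2$, $a\le\tau_2$ and $a^2\le4b$. Therefore
$$
\begin{aligned}
q^2&\le p_c^2+\tau_2p_c\delta+\tau_2^2\delta^2/4,\\
(\tau_2+a)q\delta&\le2\tau_2p_c\delta+\tau_2^2\delta^2,\\
aq\rho&\le ap_c\rho+b\rho^2+\tau_2^2\delta^2/4 .
\end{aligned}
$$
Substitute and average, using $\operatorname{avg}p_c\le p$ and $\operatorname{avg}(p_c\delta)\le p\sqrt\xi$. ∎

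**Lemma 6.4 (One window progress).** For every realization of the noise,
$$
\Phi_h(U')\le(1-\lambda)\Phi_h(U)+\lambda X,\qquad X=p^2+D+\frac{h(ap+\|\bar e\|)^2}{2(1-6bh)} .
$$

*Proof.* Fix $V$ and let $\rho=\|V-U\|$. Bound $(1-\lambda)L(V)$ using $L(V)\le\Phi_h(U)+\rho^2/(2h)$, and bound $\lambda L(V)$ using Lemma 6.3. Then subtract
$$
\frac{\|V-U'\|^2}{2h}\ge\frac{\rho^2}{2h}+\lambda\langle\bar g+\bar e,V-U\rangle .
$$
The terms containing $\bar g$ cancel, and we obtain
$$
L(V)-\frac{\|V-U'\|^2}{2h}\le(1-\lambda)\Phi_h(U)+\lambda\Big[p^2+D+(ap+\|\bar e\|)\rho-\Big(\frac1{2h}-3b\Big)\rho^2\Big].
$$
Maximize over $\rho$. ∎

### 6.4 Proof of Theorem 4.3

For $0<\theta\le1$ and real $u,v$,
$$
(u+v)^2\le\Big(1+\frac\theta4\Big)u^2+\frac5\theta v^2,\qquad(1-\theta)\Big(1+\frac\theta4\Big)\le\Big(1-\frac\theta2\Big)\Big(1-\frac\theta4\Big).\tag{2}
$$
Let $x=h\tau_1^2/2\le1/48$. Since $a^2=(1-\theta)\tau_1^2$ and $6bh\le\theta/4$, (2) gives
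$$
\frac{h(ap+\|\bar e\|)^2}{2(1-6bh)}\le\Big(x-\frac\omega4\Big)p^2+\frac{4h}\theta\|\bar e\|^2 .
$$
Young's inequality and $2(b+\tau_2^2)\le\tau_2^2/\omega$ give $D\le\omega p^2/16+37\tau_2^2\xi/\omega$. Apply Lemma 6.2 and note that $740s_0^2\tau_2^4/\omega\le\omega/16$. This yields
$$
\mathbb EX\le\Big(1+x-\frac\omega8\Big)p^2+Z,\qquad Z=\frac{185\tau_2^2\nu}\omega+\frac{4h\sigma^2}{\theta mKN}.
$$

By Lemma 6.1(3), $p^2\le(1-x)\Phi_h(U)$. Also $(1+x-\omega/8)(1-x)\le1-\omega/9$. Lemma 6.4 now gives
$$
\mathbb E\Phi_h(U')\le\Big(1-\frac{\lambda\omega}9\Big)\Phi_h(U)+\lambda Z .
$$
Iterate over $R/m$ windows. Using $\lambda\omega=m\theta\tau_1^2\tilde\eta$ and $L\le\Phi_h\le2L$, we get
$$
\mathbb EL(U^R)\le2e^{-\theta\tau_1^2\tilde\eta R/9}L(U^0)+9Z/\omega .
$$
Finally, (1) gives
$$
\frac{9Z}\omega\le\frac{\nu}{s_0^2\tau_2^2}+\frac{72\sigma^2\tilde\eta}{\theta^2\tau_1^2KNs_0}.
$$
Since $\tau_2\ge\theta\tau_1$, this is at most the stated noise term. ∎

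### 6.5 Proof of Proposition 5.1 and Theorem 4.6

Let $p=\sqrt{L(U)}$ and $\rho=\|V-U\|$. Semi-smoothness gives
$$
L(V)-\frac{\|V-U+hg\|^2}{2h}\le p^2-\frac h2\|g\|^2+(ap+\|e\|)\rho-\Big(\frac1{2h}-b\Big)\rho^2 .
$$
Maximizing over $\rho$ bounds $\Phi_h(U-hg)$. Since $h\tau_1^2\le4bh<2$, Lemma 6.1(3) proves the proposition.

For the theorem, take $h=\tilde\eta$ and $x=h\tau_1^2/2\le1/2$. The averaged stochastic gradient satisfies $\mathbb E\|g\|^2\ge\tau_1^2p^2$ and $\mathbb E\|e\|^2\le\sigma^2/N$. Use (2) with $\theta_1$, together with $a^2=2(1-\theta_1)\tau_1^2$ and $2bh\le\theta_1/2$. Then
$$
\begin{aligned}
\mathbb EL(U-hg)&\le(1-x)\Big(1+x-\frac{\theta_1h\tau_1^2}4\Big)p^2+\frac{5h\sigma^2}{\theta_1N}\\
&\le\Big(1-\frac{\theta_1h\tau_1^2}8\Big)p^2+\frac{5h\sigma^2}{\theta_1N}.
\end{aligned}
$$
Iterating proves the theorem. ∎

## 7 Proof of the Lower Bounds

### 7.1 Proof of Theorem 4.5

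Fix $K\ge2$ and $0<\mu<1/3$, and write $\eta=\eta_l$. For every $\eta>0$ we construct an instance with $a=1+2\mu$ and $\tau_1^2=1-3\mu$, whose $b$ and $\tau_2$ depend only on $K$ and $\mu$. The average client update at $U^0$ will be zero, so $\eta_g$ is irrelevant. The theorem follows by taking $\mu$ small and rescaling the losses and $\eta$.

**Small steps: the trajectory.** Use coordinates $(x,y,z)\in\mathbb R^3$. Let $\Lambda=14K^2/\mu$. For $\lambda\in[1,3K]$, define the concave function
$$
\psi_0(x,y,z)=\min\{\lambda y,\ \eta-2y-\mu|z|\}.
$$
Let $v_0=(0,\lambda,\Lambda)$, and let $v_k=(0,-2,\Lambda+\mu)$ for $k\ge1$. Define points $P_k=(0,y_k,z_k)$ by
$$
P_0=0,\qquad p_k=1+\psi_0(P_k)+\Lambda z_k,\qquad P_{k+1}=P_k-\tfrac12\eta p_kv_k .
$$
Then $p_0=1$. As $\eta\to0$, each $p_k$ tends to $1$ uniformly in $\lambda$. Choose $\eta_0=\eta_0(K,\mu)>0$ so that $p_k\in[1/2,3/2]$ for all $k<K$ whenever $\eta\le\eta_0$. Assume first that $\eta\le\eta_0$.

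The continuous function $\lambda\mapsto\lambda-2\sum_{k=1}^{K-1}p_k$ is nonpositive at $1$ and positive at $3K$. Fix $\lambda$ to be one of its zeros. Then $y_K=0$.

For $1\le k<K$ we have $y_k\ge-\eta\lambda/2$ and $z_k\le-\eta\Lambda/2$. Hence
$$
\eta-(\lambda+2)y_k\le(1+6K^2)\eta<7K^2\eta\le\mu|z_k| .
$$
So $\psi_0$ equals its first branch near $P_0$ and its second branch near $P_1,\dots,P_{K-1}$. It is affine near each of these points.

**Small steps: the losses.** Let $\mathcal P$ consist of $P_0,\dots,P_{K-1}$ and their reflections in $z=0$. Convolve $\psi_0$ with a smooth radial probability density of sufficiently small support. The result $\psi$ is smooth, concave and even in $z$. It agrees with the affine pieces of $\psi_0$ on disjoint balls of some radius $r>0$ around the points of $\mathcal P$.

Choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[1,\infty)$, and satisfies $s|\chi'(s)|\le\mu$. A slowly varying function of $\log s$ does this. For $U=(x,y,z)$, set
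$$
Y(U)=x\Big(1-\sum_{P\in\mathcal P}\chi\big(\|U-P\|/r\big)\Big),\qquad f=1+Y+\psi,\qquad L_\pm=\tfrac14(f\pm\Lambda z)_+^2 .
$$
Since $Y=0$ near $\mathcal P$, we have $\nabla L_+(P_k)=p_kv_k/2$ for $k<K$. Starting from $U^0=0$, client $+$ visits $P_0,\dots,P_K$, and client $-$ visits their reflections. The endpoints $(0,0,\pm z_K)$ average to $0$. Thus $0$ is a fixed point, and $L(0)=1/4$.

**Small steps: the assumptions.** Since $|x|\le\|U-P\|$ for $P\in\mathcal P$, the gradient $\nabla Y$ lies within $\mu$ of the segment from $0$ to $(1,0,0)$. Any two values of $\nabla Y$ therefore differ by at most $1+2\mu$. By concavity of $\psi$, each function $g=f\pm\Lambda z$ satisfies
$$
g(V)\le g(U)+\langle\nabla g(U),V-U\rangle+(1+2\mu)\|V-U\|.
$$
It is also $H$-Lipschitz, with $H=\Lambda+3K+3$. The function $\phi(u)=u_+^2/4$ has $\phi'=\sqrt\phi$, and $\phi'$ is $1/2$-Lipschitz. It follows that $L_\pm=\phi\circ g$ is $(1+2\mu,H^2/4)$-semi-smooth and that $\|\nabla L_\pm\|^2\le H^2L_\pm$.

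For the lower gradient bound, let $A=(f+\Lambda z)_+$ and $B=(f-\Lambda z)_+$. Then
$$
16L=(A+B)^2+(A-B)^2,\qquad4\nabla L=(A+B)\nabla f+(A-B)(0,0,\Lambda).
$$
Outside the balls, $\partial_xf=1$. Inside them, $|\partial_yf|\ge1-\mu$. Everywhere, $|\partial_zf|\le2\mu$. Using $(u+v)^2\ge v^2/2-u^2$ in the third coordinate, we get
$$
16\|\nabla L\|^2\ge\big((1-\mu)^2-4\mu^2\big)(A+B)^2+\tfrac12\Lambda^2(A-B)^2\ge16(1-3\mu)L .
$$

**Large steps.** Now let $\eta>\eta_0$. Set $\alpha=\max\{1/\eta_0,K^2\}$ and $\beta=1-1/(\eta\alpha)\in(0,1)$. Give both clients the following loss on $\mathbb R^K$, with indices modulo $K$:
$$
L(U)=\frac\alpha2\sum_iq_i^2,\qquad q_i=(U_i-U_{i+1}-\beta)_+ .
$$
A gradient step sends the $i$-th standard basis vector to the next one. Each basis vector is therefore a fixed point of `FedAvg` with positive loss.

The gradient has coordinates $\alpha(q_i-q_{i-1})$. It is $4\alpha$-Lipschitz, so $L$ is $(0,2\alpha)$-semi-smooth, and $\|\nabla L\|^2\le8\alpha L$. The differences $U_i-U_{i+1}$ sum to zero, so some $q_i$ vanishes. Cauchy–Schwarz then gives $\sum_iq_i^2\le K^2\sum_i(q_i-q_{i-1})^2$. Hence $\|\nabla L\|^2\ge2\alpha L/K^2\ge L$.

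Taking $b=\max\{H^2/4,2\alpha\}$ and $\tau_2^2=\max\{H^2,8\alpha\}$ covers both cases. ∎

### 7.2 A cascade of oscillations

We turn to Theorem 4.7. Let $\gamma>0$ be sufficiently small, and let $n,T\ge1$ be integers. Below, every $O(\cdot)$ hides an absolute constant, independent of $\gamma$, $n$ and $T$. Set
$$
M=e^{1/\gamma},\qquad \ell_k=\gamma M^{-k},\qquad r_k=M^{-(k-1)}=\ell_{k-1}/\gamma .
$$

**Levels.** Write $y=(t,x)\in\mathbb R\times\mathbb R^n$. Given phases $\varphi_1,\dots,\varphi_T\in[0,2\pi)^n$, define
$$
u_0(y)=t,\qquad u_k(y)=\frac{\sqrt2\,r_k}n\sum_{i=1}^n\cos\Big(\frac{\sqrt n\,x_i}{r_k}+\varphi_{k,i}\Big)\quad(k\in[T]).
$$
For $k\ge1$, we have $\|\nabla u_k\|\le\sqrt2$, $\|\nabla^2u_k\|\le\sqrt2/r_k$ and $\nabla u_k\perp\nabla u_0$.

**Rotation between levels.** Fix a smooth $\vartheta:\mathbb R\to[0,\pi/2]$ with $\vartheta=0$ on $(-\infty,1/3]$, $\vartheta=\pi/2$ on $[2/3,\infty)$, and $|\vartheta'|\le6$. For $k\in[T]$ and $s\in[\ell_k,\ell_{k-1}]$, put
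$$
F(s,y)=u_{k-1}(y)\cos\zeta+u_k(y)\sin\zeta,\qquad\zeta=\vartheta\big(\gamma\log(\ell_{k-1}/s)\big).
$$
We have $F(s,\cdot)=u_k$ for $s$ near $\ell_k$. So the pieces join smoothly on $[\ell_T,\ell_0]$, and $F(\ell_0,y)=t$. For all $s$ and $y$,
$$
\|\nabla_y^2F(s,y)\|\le3/r_k\le3\gamma/s.\tag{3}
$$

**Choosing the scale.** Level $k$ will be used only where the following *tests* are small:
$$
\mathcal E_k=\{|u_{k-1}|,\ |u_k|\}\cup\big\{r_k\,|\langle\nabla u_j,\nabla u_k\rangle-\delta_{jk}|:1\le j\le k\big\}.
$$
Here $\delta_{jk}$ is the Kronecker delta. Each test is $4$-Lipschitz. Define
$$
S_0(y)=\max\Big\{\ell_T,\ \max_{k\in[T],\,E\in\mathcal E_k}\min\{E(y)-\ell_k,\ \ell_{k-1}\}\Big\}.\tag{4}
$$
Let $S$ be the convolution of $S_0$ with a fixed smooth probability density supported in the ball of radius $\ell_T/100$. Then $S$ is smooth and $4$-Lipschitz, takes values in $[\ell_T,\ell_0]$, and satisfies $|S-S_0|\le\ell_T/25$. Finally, set
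$$
f(y)=F(S(y),y).
$$

**Lemma 7.1.** For every choice of phases, $f$ is $C^\infty$ and satisfies:

1. $|f(t,x)-t|\le36\gamma^2$, and $f(t,x)=t$ if $|t|\ge2\gamma$;
2. $\|\nabla f(y)\|=1+O(\gamma)$ for all $y$;
3. $|f(y')-f(y)-\langle\nabla f(y),y'-y\rangle|\le(\sqrt2+O(\gamma))\|y'-y\|$ for all $y,y'$.

*Proof.* Smoothness follows from that of $F$ and $S$. Call level $k\ge1$ *active at $s$* if $s\le\ell_{k-1}/2$, and call level $0$ always active. Since $M^{1/3}>2$, only active levels have nonzero coefficients in $F(s,\cdot)$. A level active at $s$ is active at every smaller scale.

Fix $y$ and $s\in[S(y),\ell_0]$. If $k\ge1$ is active at $s$, then $S_0(y)\le s+\ell_T/25<\ell_{k-1}$. So (4) gives
$$
E(y)\le\ell_k+s+\ell_T/25\le3\max\{s,\ell_k\}\qquad\text{for all }E\in\mathcal E_k.\tag{5}
$$
We draw two consequences.

First, suppose $s\in[\ell_k,\ell_{k-1}]$. If $k$ is inactive, then $\partial_sF(s,y)=0$. Otherwise (5) gives $|u_{k-1}(y)|,|u_k(y)|\le3s$, while $|d\zeta/ds|\le6\gamma/s$. Thus
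$$
|\partial_sF(s,y)|\le36\gamma\qquad\text{for all }s\in[S(y),\ell_0].\tag{6}
$$

Second, if $j$ and $k$ are both active at $S(y)$, then (5) and $\ell_{k-1}=\gamma r_k$ give
$$
|\langle\nabla u_j(y),\nabla u_k(y)\rangle-\delta_{jk}|\le3\gamma.
$$
When one index is $0$, the left side is zero. Let $G_s=\nabla_yF(s,y)$. For $s\ge S(y)$, this vector combines at most two of these gradients, with nonnegative coefficients whose squares sum to $1$. Hence, for all $s,s'\in[S(y),\ell_0]$,
$$
\big|\|G_s\|^2-1\big|\le6\gamma,\qquad\langle G_s,G_{s'}\rangle\ge-6\gamma,\qquad\|G_s-G_{s'}\|^2\le2+24\gamma.\tag{7}
$$

*Claim 1.* Integrating (6) from $S(y)$ to $\ell_0=\gamma$ gives $|f-t|\le36\gamma^2$. If $|t|\ge2\gamma$, the test $|u_0|\in\mathcal E_1$ forces $S_0=\ell_0$ on the ball of radius $\ell_T/100$ around $y$. Then $S(y)=\ell_0$ and $f(y)=t$.

*Claim 2.* The chain rule and (6) give
$$
\|\nabla f(y)-G_{S(y)}\|\le144\gamma.\tag{8}
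$$
Now use (7).

*Claim 3.* Let $\rho=\|y'-y\|$, and freeze the scale at
$$
s=\max\big\{S(y),\ S(y'),\ \min\{\rho,\ell_0\}\big\}.
$$
Both $s-S(y)$ and $s-S(y')$ lie in $[0,4\rho]$. Applying (6) at $y$ and at $y'$ gives
$$
f(y')-f(y)=F(s,y')-F(s,y)+O(\gamma\rho).
$$
If $\rho\ge\ell_0$, then $s=\ell_0$ and $F(s,\cdot)$ is linear. Otherwise $s\ge\rho$, and (3) bounds its Taylor remainder by $3\gamma\rho/2$. In both cases,
$$
f(y')-f(y)=\langle G_s,y'-y\rangle+O(\gamma\rho).
$$
By (7) and (8), $\|G_s-\nabla f(y)\|\le\sqrt2+O(\gamma)$. ∎

### 7.3 The hard loss

Fix a smooth concave function $\varrho$ on $[0,\infty)$ that is the identity on $[0,1]$ and constant on $[2,\infty)$. For $z\in\mathbb R^n$, let
$$
\Pi(z)=\frac{\varrho(\gamma\|z\|)}{\gamma}\frac{z}{\|z\|},\qquad\Pi(0)=0.
$$
This map is smooth and is the identity on $\|z\|\le1/\gamma$. It satisfies $\|\Pi(z)\|\le\min\{\|z\|,2/\gamma\}$, $\|D\Pi\|\le1$ and $\|D^2\Pi\|=O(\gamma)$.

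For a unit vector $w\in\mathbb R^n$, put $t(z)=\langle w,\Pi(z)\rangle$ and
$$
L(z,x)=1+\|z\|^2-2f(t(z),x).\tag{9}
$$

**Lemma 7.2.** The loss (9) is nonnegative and $C^\infty$, and $L(w,0)=0$. It satisfies Assumption 3.1 with
$$
a=2\sqrt2+O(\sqrt\gamma),\qquad b=1+O(\gamma),\qquad\tau_1=2-O(\gamma),\qquad\tau_2=2+O(\gamma).
$$

*Proof.* Let $Q=1+\|z\|^2-2t(z)$. Then $Q\ge(1-\|z\|)^2$, and $Q=\|z-w\|^2$ for $\|z\|\le1/\gamma$. By Lemma 7.1, $|L-Q|\le72\gamma^2$ everywhere, and $L=Q$ where $|t|\ge2\gamma$. Where $|t|\le2\gamma$, we have $L=1+\|z\|^2+O(\gamma)$. Hence $L\ge0$ and $L(w,0)=0$.

*Gradient bounds.* We have $\nabla L=2(z-\partial_tf\,\nabla t,\ -\nabla_xf)$. There are three cases.

- If $\|z\|\ge1/\gamma$, both $\|\nabla L\|/2$ and $\sqrt L$ equal $\|z\|+O(1)$.
- If $\|z\|<1/\gamma$ and $|t|>2\gamma$, then locally $L=\|z-w\|^2$.
- If $\|z\|<1/\gamma$ and $|t|\le2\gamma$, then $\nabla t=w$ and
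$$
\tfrac14\|\nabla L\|^2=\|z\|^2-2t\,\partial_tf+\|\nabla f\|^2=1+\|z\|^2+O(\gamma).
$$

In each case, $\|\nabla L\|=(2+O(\gamma))\sqrt L$.

*Semi-smoothness.* Let $U=(z,x)$, $U'=(z',x')$ and $\rho=\|U'-U\|$. Write
$$
\Delta=L(U')-L(U)-\langle\nabla L(U),U'-U\rangle.
$$
The map $(z,x)\mapsto(t(z),x)$ is $1$-Lipschitz and has Taylor remainder $O(\gamma\rho^2)$. Lemma 7.1 therefore gives
$$
\Delta\le(2\sqrt2+O(\gamma))\rho+(1+O(\gamma))\rho^2 .
$$
If $|t(z)|\le\sqrt\gamma$, then $\sqrt{L(U)}\ge1-O(\sqrt\gamma)$, and this is the required inequality.

If $|t(z)|>\sqrt\gamma$, then $L=Q$ near $U$, so
$$
\Delta\le(1+O(\gamma))\rho^2+(L-Q)(U').
$$
The last term vanishes unless $|t(z')|<2\gamma$. In that case $\rho\ge\sqrt\gamma/2$, and the term is at most $72\gamma^2\le288\gamma\rho^2$. ∎

### 7.4 One query reveals one level

Choose $w$ uniformly from $\{\pm n^{-1/2}\}^n$. Independently, choose all phases uniformly and independently. Lemma 7.2 holds for every outcome.

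Let $2\le m\le T+1$. Call a test *$m$-hidden* if it involves some $u_j$ with $j<m$. Let $L^{(m)}$ be the function obtained by deleting the $m$-hidden tests from (4) and repeating the construction.

All remaining tests belong to families $\mathcal E_k$ with $k\ge m$. The new scale function is therefore at most $\ell_{m-1}$, and at such scales $F$ uses only $u_{m-1},\dots,u_T$. Consequently,
$$
L^{(m)}\text{ depends only on }\varphi_{m-1},\dots,\varphi_T,\text{ and not on }w.\tag{10}
$$

Call $U=(z,x)$ *$m$-typical* if the following hold at $y=(t(z),x)$:
$$
|u_j|\le\frac{\ell_{j+1}}2\quad(0\le j<m),
$$
$$
|\langle\nabla u_j,\nabla u_k\rangle-\delta_{jk}|\le\frac\gamma{2M}\quad(1\le j<m,\ j\le k\le T).
$$

**Lemma 7.3.** If $U$ is $m$-typical, then $L=L^{(m)}$ near $U$, and $L(U)>L(0)/2$. If $U$ is a function of $\varphi_m,\dots,\varphi_T$ only, then it fails to be $m$-typical with probability at most $6T^2e^{-c_0n}$, where $c_0>0$ depends only on $\gamma$.

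*Proof.* Suppose $U$ is $m$-typical. Since $\gamma r_k/M=\ell_k$, every $m$-hidden test in $\mathcal E_k$ is at most $\ell_k/2$ at $y$. By the Lipschitz bound, it is at most $\ell_k$ within distance $\ell_T/50$ of $y$. On that ball its contribution to (4) is nonpositive, so deleting it changes nothing. After convolution, the two scale functions agree within distance $\ell_T/100$ of $y$. Thus $L=L^{(m)}$ near $U$.

Typicality also gives $|t(z)|\le\ell_1/2$. So $L(U)\ge1-O(\gamma)$, whereas $L(0)=1+O(\gamma^2)$. Hence $L(U)>L(0)/2$.

For the probability bound, condition on $\varphi_m,\dots,\varphi_T$, which fixes $U$. There are at most $3T^2$ conditions, of three kinds.

- The value $u_0=\langle w,\Pi(z)\rangle$ is a sum of independent signs with coefficient vector of norm at most $2/(\gamma\sqrt n)$. Its threshold is $\gamma/(2M)$.
- For $1\le j<m$, the ratio $u_j/r_j$ is an average of $n$ independent centered variables bounded by $\sqrt2$. Its threshold is $\gamma/(2M^2)$.
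- Each $\langle\nabla u_j,\nabla u_k\rangle-\delta_{jk}$ is an average of $n$ independent centered variables bounded by $2$. For $k\ne j$, condition also on $\varphi_k$ to see this. For $k=j$, use $\mathbb E[2\sin^2\varphi]=1$. The threshold is $\gamma/(2M)$.

By Hoeffding's inequality, each condition fails with probability at most $2e^{-c_0n}$. Take a union bound. ∎

### 7.5 Proof of Theorem 4.7

Rescale the loss in Lemma 7.2 so that its lower gradient constant is the prescribed $\tau_1$. As $\gamma\to0$, its other parameters tend to $(a,b,\tau_2)=(\sqrt2\,\tau_1,\tau_1^2/4,\tau_1)$. Fix $\gamma$ so small that they are below the prescribed values. The scaling factor is deterministic, so we omit it from the notation.

Let $n=\lfloor d/2\rfloor$, leaving one coordinate unused if $d$ is odd. Set $c_*=c_0/12$ and $T=\lfloor e^{c_*d}\rfloor+1$. We may assume that the algorithm makes exactly $T$ queries, the last of which is its output.

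Fix the random seed of the algorithm. Simulate it by answering the $i$-th query with $L^{(m_i)}$, where $m_i=T+2-i$. By (10) and induction, the $i$-th simulated query depends only on $\varphi_{m_i},\dots,\varphi_T$. By Lemma 7.3, every simulated query is $m_i$-typical except with probability at most
$$
6T^3e^{-c_0n}\le e^{-c_*d}\qquad\text{for large }d .
$$
When all these queries are typical, every simulated answer is also the true answer for $L$. The true run then coincides with the simulation, and its output satisfies $L(\widehat U)>L(0)/2$.

This holds for every seed. Averaging over seeds gives a fixed choice of $w$ and the phases for which item 3 holds. Items 1 and 2 follow from Lemma 7.2 and $L(0)=1+O(\gamma^2)$. ∎

## 8 Discussion and Conclusion

Semi-smoothness and the absence of critical points suffice for a convergence theory of `FedAvg`, with no continuity assumption on the gradient. The theory has two exact thresholds. Multiple local steps tolerate non-smoothness up to $a=\tau_1$. A single local step tolerates it up to $a=\sqrt2\,\tau_1$. At that value the oracle complexity changes from dimension-free to exponential, even when $\tau_2/\tau_1$ is arbitrarily close to $1$.

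The results have some limits. We do not decide the two equality cases. Our assumptions are global, whereas for neural networks they are known near initialization, so such an application also needs a localization argument. Theorem 4.5 concerns constant step sizes, and its $b$ and $\tau_2$ depend on $K$ and on the gap $a-\tau_1$. Finally, Theorem 4.7 counts oracle calls. We leave open the threshold for clients that know their own losses completely and are charged only for communication.
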